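# A Short Proof of a Corrected Tracking Bound for Randomized Stochastic Approximation under Unknown but Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Granichin, Granichina and Trapitsin stated a mean-square bound for tracking a drifting minimum by randomized stochastic approximation. With its printed constants the bound is false. We give a short self-contained proof of a corrected bound of the same form, in every dimension. The assumptions are theirs: strong monotonicity about the minimum, Lipschitz gradients with bounded second moment there, bounded drift, and noise with bounded differences, independent of the test perturbation. Four terms are corrected, one of which affects the admissible step sizes. Examples show that each correction is necessary.

**Keywords** — randomized stochastic approximation, simultaneous perturbation, tracking, unknown but bounded noise.

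## 1. INTRODUCTION

An online controller often has to follow a moving optimum while seeing only noisy values of the cost. When the noise has no reliable statistical model, one needs accuracy guarantees that depend only on its size.

Stochastic approximation goes back to Robbins and Monro [1951] and Kiefer and Wolfowitz [1952]. Procedures that probe along one random direction per iteration are due to Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992]. Their tracking properties were studied by Granichin et al. [2009] and Granichin and Amelina [2015].

Our subject is Theorem 1 of Granichin, Granichina and Trapitsin [2015], cited below as GGT. Its proof expands both observations by Taylor's formula and carries the drift through the cross terms under three σ-algebras. It then appeals to an earlier lemma on nonlinear recursions.

That theorem cannot be proved as printed. In a one-dimensional quadratic example it promises an asymptotic error below 6, while the true error exceeds 198. We prove the statement that results from four necessary corrections, together with a geometric rate of approach to the bound. Our counterexamples concern only the formula in GGT, not the bounds in the other papers just cited.

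The proof measures the error at the *observation point*. Parity then removes the noise cross terms, and a single vector controls both moments of the remaining step. The drift costs two triangle inequalities. The resulting recursion is linear, so no auxiliary lemma is needed.

Several ingredients are known. Contraction followed by a triangle inequality is standard in tracking with gradient observations, as is a lag inversely proportional to the step size. See Madden et al. [2021] and, for stochastic gradients, Cutler et al. [2023]. Shamir [2017] bounded the second moment of a symmetric two-point estimator by concentration, and Akhavan et al. [2022] did so by a Poincaré inequality. We use that idea on the discrete cube. The inequality needed there is classical (O'Donnell [2014], Chapter 2), and we include its one-line derivation.

Section 2 fixes the model. Section 3 states and proves the bound. Section 4 compares it with the printed one, Section 5 gives the counterexamples, and Section 6 concludes.

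## 2. MEAN-RISK TRACKING PROBLEM AND TEST PERTURBATION

At time $t=1,2,\ldots$ we choose $x_t\in\mathbb R^d$ and observe
$$y_t=f_{w_t}(x_t)+v_t. \tag{1}$$
The functions $f_w$ are differentiable, the sequence $w_t$ is outside our control, and $v_t$ is noise. Let $\mathcal F_{t-1}$ be the σ-algebra of the history before time $t$. The target is the minimum point $\theta_t$ of $E_{\mathcal F_{t-1}}f_{w_t}(\cdot)$. It is $\mathcal F_{t-1}$-measurable, and its initial position $\theta_0$ is $\mathcal F_0$-measurable and square integrable.

Let $\Delta_n$ be uniform on $\{\pm1/\sqrt d\}^d$ and drawn at time $2n-1$. Given $\widehat\theta_0\in\mathbb R^d$ and $\alpha,\beta>0$, the algorithm is
$$x_{2n-1}=\widehat\theta_{n-1}-\beta\Delta_n,\qquad x_{2n}=\widehat\theta_{n-1}+\beta\Delta_n,\qquad \widehat\theta_n=\widehat\theta_{n-1}-\frac{\alpha}{2\beta}\Delta_n(y_{2n}-y_{2n-1}). \tag{2}$$

Write $\varphi_n=f_{w_{2n}}-f_{w_{2n-1}}$ and $\bar v_n=v_{2n}-v_{2n-1}$. The following are assumed for all $t$, $n$ and $x$.

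**A1:** $\langle x-\theta_t,E_{\mathcal F_{t-1}}\nabla f_{w_t}(x)\rangle\ge\mu\|x-\theta_t\|^2$, where $\mu>0$.

**A2:** Every $\nabla f_w$ is $M$-Lipschitz, where $M\ge\mu$.

**A3:** $E\|\nabla f_{w_t}(\theta_t)\|^2\le c_2$.

**A4:** $\|\theta_t-\theta_{t-1}\|\le\delta$ and $E_{\mathcal F_{2n-2}}\varphi_n(x)^2\le c_3\|x-\theta_{2n-2}\|^2+c_4$.

**A5:** $|\bar v_n|\le c_v$, and $\Delta_n$ is independent of $\sigma(\mathcal F_{2n-2},w_{2n-1},w_{2n},\bar v_n)$.

By continuity in $x$, A1 and A4 also hold at random points that are measurable with respect to the conditioning σ-algebra.

These are the assumptions of GGT, with their undefined symbols $\alpha_n,\tilde f_t,h(\theta)$ read as $\alpha,f_{w_t},\theta$. GGT list the independence conditions separately. We read them jointly, as their proof does when it factors the conditional expectation of $\bar v_n\Delta_n$. We do not need their bound $c_1$ on the mean gradient, or independence of $w_t$ from the past.

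## 3. MAIN RESULT

As in the proof in GGT, the estimate based on $2n$ observations is compared with $\theta_{2n}$.

*Definition.* A number $L>0$ is an *asymptotic mean upper bound* for the estimates if $\limsup_n e_n\le L$, where $e_n=(E\|\widehat\theta_n-\theta_{2n}\|^2)^{1/2}$.

Set
$$\gamma=\alpha\Big(3M^2+\frac{dc_3}{4\beta^2}\Big),\qquad m=2(\mu-\gamma),$$
$$b=M\Big(\beta+\frac{3\delta}2\Big)+\frac{2d\delta}{\alpha},\qquad l=\alpha\Big(3c_2+\frac{d(c_4+c_v^2)}{2\beta^2}\Big).$$

**Theorem 1.** **If** A1–A5 hold and $\alpha$ is small enough that $m>0$,

**then** the estimates of algorithm (2) have the asymptotic mean upper bound
$$L=\big(b+\sqrt{b^2+ml}\,\big)/m. \tag{3}$$
More precisely, $\rho_n=\sqrt{e_n^2+\beta^2}$ satisfies
$$\rho_n\le L+\Big(1-\frac{\alpha m}{2d}\Big)^n\max\{\rho_0-L,0\}. \tag{4}$$

*Proof.* Put $a=\alpha/d$ and $\kappa=M(\beta+3\delta/2)$, so that $b=\kappa+2\delta/a$. Since $m>0$, we have $a\mu\le\alpha M<1/3$.

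Fix $n$ and suppose inductively that $\rho=\rho_{n-1}$ is finite. Drop the index $n$ from $\Delta,\varphi,\bar v$, and write
$$x=\widehat\theta_{n-1},\quad x^\pm=x\pm\beta\Delta,\quad z=x-\theta_{2n-2},\quad u=z+\beta\Delta,\quad f=\tfrac12(f_{w_{2n-1}}+f_{w_{2n}}).$$
Thus $u$ is the error of the observation point $x^+$, and $E\|u\|^2=\rho^2$. Let $V=\max\{\rho,L\}$. Then $\kappa\le b\le mL/2\le MV$.

*Step 1: parity.* The update is $\widehat\theta_n=x-\alpha(\xi+\eta)\Delta$, where
$$\xi=\frac{f(x^+)-f(x^-)}{2\beta},\qquad \eta=\frac{\varphi(x^+)+\varphi(x^-)+2\bar v}{4\beta}.$$
Both are square integrable, by (6) and (7) below. As functions of $\Delta$, $\xi$ is odd and $\eta$ is even. By A5 the cross terms containing $\eta$ have zero mean, so
$$Q:=E\|\widehat\theta_n-\theta_{2n-2}\|^2+\beta^2=\rho^2-2\alpha E\,\xi\langle z,\Delta\rangle+\alpha^2E\xi^2+\alpha^2E\eta^2. \tag{5}$$

*Step 2: the odd part.* Let $E_\Delta$ denote averaging over $\Delta$ alone. Like any function on the vertices of a cube, $f(x+\beta\Delta)/\beta$ is given by a multilinear polynomial
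$$p(\Delta)=\sum_{S\subseteq\{1,\ldots,d\}}p_S\prod_{i\in S}\Delta_i .$$
The terms of odd degree sum to $\xi$. Put $h=\nabla p(\Delta)$. Distinct monomials are orthogonal, so
$$E_\Delta\xi\Delta_i=\frac{p_{\{i\}}}d=\frac{E_\Delta h_i}d,\qquad E_\Delta\Delta_ih_i=0,\qquad E_\Delta\xi^2\le\sum_S|S|\,p_S^2\,d^{-|S|}=\frac{E_\Delta\|h\|^2}d .$$
Hence
$$E\,\xi\langle z,\Delta\rangle=\frac1dE\langle u,h\rangle,\qquad E\xi^2\le\frac1dE\|h\|^2. \tag{6}$$
Since $p$ is affine in each variable, $h_i$ is the average of $\partial_if$ over an edge of length $2\beta/\sqrt d$ ending at $x^+$. By A2, $|h_i-\partial_if(x^+)|\le M\beta/\sqrt d$, and so $\|h-\nabla f(x^+)\|\le M\beta$.

*Step 3: the assumptions.* Let $g=\frac12\sum_{t=2n-1}^{2n}\nabla f_{w_t}(\theta_t+u)$. The two points $\theta_t+u$ lie within $\delta$ and $2\delta$ of $x^+$, so $\|h-g\|\le\kappa$.

Assumption A1 gives $E\langle u,g\rangle\ge\mu\rho^2$. Indeed, for $t=2n$ the vector $u$ is $\mathcal F_{t-1}$-measurable, and for $t=2n-1$ we first fix $\Delta$, using A5. Assumptions A2 and A3 give $(E\|g\|^2)^{1/2}\le M\rho+\sqrt{c_2}$. Applying also A4 at $x^\pm$ for each fixed $\Delta$, we obtain
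$$\begin{aligned}
E\langle u,h\rangle&\ge\mu\rho^2-\kappa V,\\
E\|h\|^2&\le(2MV+\sqrt{c_2})^2\le6M^2V^2+3c_2,\\
E\eta^2&\le(c_3V^2+c_4+c_v^2)/(2\beta^2).
\end{aligned} \tag{7}$$

*Step 4: contraction.* Substitute (6) and (7) into (5). Since $(1-2a\mu)\rho^2\le(1-2a\mu)V^2$, this yields
$$Q\le(1-am)V^2+2a\kappa V+al.$$
The triangle inequality in $L^2$, applied to the vector $(\widehat\theta_n-\theta_{2n},\beta)\in\mathbb R^{d+1}$, gives $\rho_n\le\sqrt Q+2\delta$. Using $\sqrt Q\le(V+Q/V)/2$, we get
$$\rho_n\le\Big(1-\frac{am}2\Big)V+\frac a2\Big(2b+\frac lV\Big)\le\Big(1-\frac{am}2\Big)V+\frac{am}2L,$$
because $V\ge L$ and $2b+l/L=mL$. Thus $\rho_n-L\le(1-am/2)\max\{\rho_{n-1}-L,0\}$, and (4) follows. ∎

*Remark 1.* The noise need not be centered or independent over time. The proof uses its size only through $E\bar v_n^2\le c_v^2$.

*Remark 2.* Without drift, $L\to\beta M/\mu$ as $\alpha\to0$. This is the bias term announced in GGT, with the same constant and no dependence on $d$.

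## 4. COMPARISON WITH THE PRINTED BOUND

GGT claim formula (3) with the constants
$$\gamma_0=3\alpha\Big(M^2+\frac{c_3}\beta\Big),\qquad m_0=2(\mu-\gamma_0),$$
$$b_0=\beta M(1+6\alpha M)+\delta(M+2\mu+6\alpha M^2),$$
$$l_0=2\delta\big(M(2\beta+\delta)+c_1+3\mu\delta^2\big)+2\alpha\Big(c_v^2+3\Big(\frac{c_4}\beta+c_2+M^2(\delta+\beta)\Big)\Big).$$
We have supplied a missing final parenthesis in $l_0$. Call the resulting value $L_0$. Their step-size condition holds, in particular, when $2\gamma_0<\mu^2$ and $\alpha\gamma_0<\mu$. The further condition $m_0>0$ is implicit, since otherwise $L_0$ is not a positive number.

**Corollary 1.** Assume A1–A5, and make four replacements in the printed constants:
$$b_0\to b_0+\frac{5d\delta}{2\alpha},\qquad c_v^2\to\frac{dc_v^2}{4\beta^2},\qquad \frac{c_4}\beta\to\frac{dc_4}{12\beta^2},\qquad \frac{c_3}\beta\to\frac{dc_3}{12\beta^2}. \tag{8}$$
**If** the resulting $m_0$ is positive, **then** the resulting $L_0$ is an asymptotic mean upper bound.

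*Proof.* After the replacements, $m_0=m$ and $l_0\ge l$. Also $b_0\ge b$, because $\alpha M<1/3$ gives $3M\delta/2\le d\delta/(2\alpha)$. Expression (3) increases with $b$ and $l$, so $L_0\ge L$. ∎

*Remark 3.* Expression (3) also decreases with $m$. Hence the printed bound holds unchanged when $m_0>0$, $\delta=0$, and either $\beta\ge\max\{\sqrt d/2,\,d/12\}$ or $c_v=c_3=c_4=0$.

## 5. EXAMPLES

We show that none of the replacements (8) can be omitted. In all three examples $w_t$ and $v_t$ are nonrandom, $c_1=c_2=0$, and $0<\alpha<1$.

*Example 1 (drift).* Fix a unit vector $s$, and take
$$f_{w_t}(x)=\tfrac12\|x-t\delta s\|^2,\qquad v_t=0.$$
Then $\mu=M=1$ and $\varphi_n(x)=-\delta\langle x-\theta_{2n-2},s\rangle+3\delta^2/2$. So A4 holds with $c_3=2\delta^2$ and $c_4=9\delta^4/2$.

Write $z_n=\widehat\theta_n-\theta_{2n}$. In Step 1 we have $\xi=\langle z_{n-1}-\frac32\delta s,\Delta_n\rangle$, whence
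$$Ez_n=(1-a)Ez_{n-1}-\big(2-\tfrac32a\big)\delta s .$$
It follows that
$$\liminf_n e_n\ge\lim_n\|Ez_n\|=\frac{2d\delta}\alpha-\frac{3\delta}2. \tag{9}$$
For $\delta>0$ this tends to infinity as $\alpha\to0$. The value $L_0$ stays bounded, even after the last three replacements in (8). The ratio of our $L$ to the right side of (9) tends to 1, so the leading drift term in Theorem 1 is exact.

For a numerical instance take $d=\beta=\delta=1$ and $\alpha=0.01$. Then $\gamma_0=0.09$, and the step-size condition of GGT holds. We have $m_0=1.82$, $b_0=4.12$ and $l_0=12.39$, so $L_0<5.72$. The lower bound (9) is $198.5$, and Theorem 1 gives $L<210$.

*Example 2 (noise).* At odd times let $f_{w_t}(x)=\frac12\|x\|^2$ and $v_t=0$. At even times let $f_{w_t}(x)=\frac12\|x\|^2+\sqrt{c_4}$ and $v_t=c_v$. Then $\mu=M=1$ and $\delta=c_3=0$.

Here $\xi=\langle x,\Delta\rangle$ and $\eta=(c_v+\sqrt{c_4})/(2\beta)$. Identity (5) becomes $e_n^2=(1-a(2-\alpha))e_{n-1}^2+\alpha^2\eta^2$, so
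$$\lim_n e_n^2=\frac{\alpha d\,(c_v+\sqrt{c_4})^2}{4\beta^2(2-\alpha)} .$$
Taking $c_4=0$ and $c_v=0$ in turn shows that both $c_v^2$ and $c_4$ need a factor of order $d/\beta^2$. The printed $L_0$ does not depend on $d$, and $L_0^2=O(1/\beta)$ as $\beta\to0$.

*Example 3 (stability).* Take
$$f_{w_t}(x)=\|x\|^2+\tfrac12(-1)^t\sqrt{1+\|x\|^2},\qquad v_t=0.$$
The assumptions hold with $\theta_t=0$, $\mu=3/2$, $M=5/2$ and $c_3=c_4=1$.

Now $\xi=2\langle x,\Delta\rangle$, and convexity of $\varphi_n$ gives $\eta\ge\sqrt{1+\|x\|^2}/(2\beta)$. By (5),
$$e_n^2\ge\Big(1-\frac{4\alpha}d+\frac{\alpha^2}{4\beta^2}\Big)e_{n-1}^2+\frac{\alpha^2}{4\beta^2}.$$
Therefore $e_n\to\infty$ whenever $\alpha\ge16\beta^2/d$. Yet for $\alpha=16\beta^2/d$ we have $\gamma_0\to0$ as $\beta\to0$, so the printed condition admits divergent runs. A restriction $\alpha=O(\beta^2/d)$, which the last replacement in (8) imposes, is unavoidable.

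## 6. CONCLUSION

Under A1–A5 and $m>0$, the root-mean-square error of the observation point contracts geometrically toward the interval $[0,L]$. This gives a direct proof of the GGT tracking bound with four terms corrected. The printed bound is false in general, and it remains false if any one of the four corrections is left out.

## REFERENCES

A. Akhavan, E. Chzhen, M. Pontil, and A.B. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *J. Mach. Learn. Res.*, 24, 2023. arXiv:2108.07356.

O.N. Granichin. A stochastic recursive procedure with correlated noise in the observation, that employs trial perturbations at the input. *Vestnik Leningrad Univ. Math.*, 22(1):27–31, 1989.

O. Granichin and N. Amelina. Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances. *IEEE Trans. Automat. Control*, 60, 2015.

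O. Granichin, O. Granichina, and S. Trapitsin. Randomized stochastic approximation under unknown but bounded external noise and it's application to a control of educational processes. In *Preprints, 1st IFAC Conference on Modelling, Identification and Control of Nonlinear Systems*, Saint Petersburg, 2015.

O. Granichin, L. Gurevich, and A. Vakhitov. Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences. In *Proc. 48th IEEE Conference on Decision and Control*, pages 5763–5767, 2009.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Stat.*, 23(3):462–466, 1952.

L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.*, 189, 2021. arXiv:2003.02400.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

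B.T. Polyak and A.B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2), 1990.

H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Stat.*, 22(3):400–407, 1951.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.*, 18, 2017. arXiv:1507.08752.

J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 37(3):332–341, 1992.
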